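\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\Mbot}{\textbf{Multi\_Bot}}
\newcommand{\lpt}{\textsc{Lpt-first}}
\newcommand{\walk}{\textsc{Bot-walk}}
\newcommand{\orig}{\textsc{Bot-approx}}

\title{A Short Proof of the $4/3$-Approximation\\
for Job Scheduling with Reconfigurable Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The \Mbot\ problem asks for the least number of identical resources which, working in teams of at most $P$, can meet $K$ demands within $T$ periods. Berg\'e, Chaikovskaia, Gayon and Quilliot proved that it has a polynomial-time $4/3$-approximation, with $K,P,T$ counted in unary and demands and capacities in binary. We give a short self-contained proof in the same model. If the optimum is at least $3KP$, it is enough to do the same thing in every period. Otherwise, we lay the demands end to end on a line and choose the teams with a single recurrence in two indices. The algorithm uses $O(KP^3T^2)$ arithmetic operations, against $O(KP^3T^3+KP^7)$ previously.
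\end{abstract}

\section{Introduction}

A reconfigurable workforce, such as a fleet of robots able to attach to one another, can be split into new teams at the start of each period. The output of a team depends on its size and on the type of work it is given. In the \Mbot\ problem, one looks for the smallest workforce that meets a demand of each type by a fixed deadline. The question comes from warehouse logistics~\cite{sizing} and is strongly NP-hard~\cite{thesis}.

Once the teams are chosen, spreading them over the periods is makespan minimization on identical machines. For that problem, Graham's rule \lpt\ has ratio $\frac43$~\cite{graham}, and Hochbaum and Shmoys obtained an approximation scheme by guessing the optimum~\cite{hs}. Two difficulties are added in \Mbot: the teams must be chosen too, and there may be exponentially many of them. Casey et al.~\cite{casey} study a related model, in which the allowed ways of splitting a machine are listed in the input and the number of machines is minimized.

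Berg\'e, Chaikovskaia, Gayon and Quilliot~\cite[Theorem~2]{bcgq} showed that their algorithm \orig\ achieves ratio $\frac43$ for \Mbot. Theirs is the only earlier proof we know of. It chooses the teams with a four-dimensional dynamic program when the optimum $H^*$ is below $3P$, where $P$ is the largest team size. For larger $H^*$, it uses an exchange lemma, a second exact algorithm, and a compression of the teams into polynomially many blocks. \lpt\ is then analyzed in each of the two regimes.

The contribution of this note is a shorter proof that \Mbot\ has a polynomial-time $\frac43$-approximation (Theorem~\ref{th:main}). As in~\cite{bcgq}, the number $K$ of types, the number $T$ of periods and $P$ are counted in unary. The proof rests on two observations.
\begin{itemize}
\item \emph{Large instances need no exact optimization.} A closed formula gives a schedule with at most $H^*+KP$ resources. Only the case $H^*<3KP$ remains, and there the number of teams is polynomial. The exchange lemma, the second exact algorithm and the blocks all disappear.
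\item \emph{The $K$ demands behave like one.} When they are laid end to end, progress is a single number, on which each team acts by a nondecreasing map. The dynamic program shrinks to the recurrence~\eqref{eq:rec}, whose states mention neither types nor team sizes.
\end{itemize}
The resulting variant of \orig\ uses $O(KP^3T^2)$ operations, while the bound stated in~\cite[Theorem~1]{bcgq} for choosing the teams is $O(KP^3T^3+KP^7)$. The guarantee for \orig\ itself follows from the same tools (Corollary~\ref{cor:orig}).

We keep from~\cite{bcgq} the idea of controlling the \emph{volume} and the \emph{scale} of the teams before calling \lpt. Lemmas~\ref{le:opt} and~\ref{le:lpt} are condensed forms of arguments given there. Rounding up a fractional solution, as in Lemma~\ref{le:uniform}, is a standard way to treat large demands, used for instance in~\cite{casey}. Recording the finished stages and the state of the current one in a single value is familiar from assembly-line balancing~\cite{hks}. No cited result is used without proof.

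Section~\ref{sec:notation} defines the problem and Section~\ref{sec:prelim} gives two ways of building a schedule. Section~\ref{sec:algo} presents the algorithm and proves its ratio. The dynamic program is in Section~\ref{sec:packings}.

\section{Problem description and notations}\label{sec:notation}

\subsection{ILP formulation}

A \emph{job} $(p,k)$ is a team of $p\in\{1,\dots,P\}$ resources working for one period on type $k\in\{1,\dots,K\}$. Its \emph{size} is $p$, and it produces $c_{pk}\ge0$ units towards the demand $d_k$. Capacities $c_{pk}$ and demands $d_k$ are integers. Types without demand are discarded, so $d_k\ge1$, and every type has at least one positive capacity. Variable $x_{pkt}$ counts the jobs $(p,k)$ of period $t\in\{1,\dots,T\}$.

\begin{problem}[\Mbot]
Find nonnegative integers $x_{pkt}$ and $H$, with $H$ minimum, such that
\[
\sum_{p,t}c_{pk}\,x_{pkt}\ge d_k\quad\text{for all }k,
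\qquad
\sum_{p,k}p\,x_{pkt}\le H\quad\text{for all }t.
\]
\end{problem}

The optimum is denoted by $H^*$. Following~\cite{bcgq}, \emph{polynomial} means polynomial in $K$, $P$, $T$ and the binary length of the capacities and demands. Running times count arithmetic operations and comparisons, all on numbers of polynomial length.

\subsection{Schedules and packings}

A \emph{schedule} is a vector $(x_{pkt})$ that meets the demands. The \emph{load} of a period is the total size of its jobs. A \emph{packing} is a multiset of jobs, not assigned to periods. It is \emph{feasible} if it meets the demands, and its \emph{volume} is its total size. We write $\pi^*$ for the packing formed by the jobs of a fixed optimal schedule.

\begin{definition}[Light packing]
Let $\lambda\ge1$ be an integer. The \emph{weight} of a size $p\le\lambda$ is
\[
w_\lambda(p)=
\begin{cases}
0&\text{if }0<p\le\lambda/3,\\
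1&\text{if }\lambda/3<p\le2\lambda/3,\\
2&\text{if }2\lambda/3<p\le\lambda.
\end{cases}
\]
A packing, or any multiset of items with positive sizes, is \emph{$\lambda$-light} if its sizes are at most $\lambda$ and its total weight is at most $2T$.
\end{definition}

The total weight is twice the $\lambda$-scale of~\cite{bcgq}. Note that every packing is $\lambda$-light when $\lambda\ge3P$.

\begin{lemma}\label{le:opt}
Packing $\pi^*$ is $H^*$-light and has volume at most $TH^*$.
\end{lemma}
\begin{proof}
Each of the $T$ periods has load at most $H^*$, which bounds the sizes and the volume. Since $w_{H^*}(p)<3p/H^*$, the weight of a period is an integer less than~$3$.
\end{proof}

\section{Preliminaries}\label{sec:prelim}

\subsection{Identical-machines scheduling}

The rule \lpt\ takes items by nonincreasing size and puts each one in a period of least current load.

\begin{lemma}\label{le:lpt}
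On a $\lambda$-light multiset of items of total size at most $\lambda T$, \lpt\ produces loads of at most $4\lambda/3$.
\end{lemma}
\begin{proof}
When an item of size $p$ is about to be placed, it suffices to exhibit a period of load at most $4\lambda/3-p$. If $p\le\lambda/3$, take a period of load at most $\lambda$, which exists by averaging.

If $p>\lambda/3$, this item and all earlier ones have positive weight. The earlier ones thus weigh less than $2T$ in total, so some period has weight at most $1$. Either this period is empty, and it is suitable because $p\le\lambda$, or it holds a single item of size $q$ with $p\le q\le2\lambda/3$, and then $p+q\le4\lambda/3$.
\end{proof}

\subsection{The uniform schedule}

For each type $k$, let $q_k$ be a size $p$ that maximizes $c_{pk}/p$, and put $c_k=c_{q_k,k}>0$. The \emph{uniform schedule} runs $\lceil d_k/(Tc_k)\rceil$ jobs $(q_k,k)$ in every period, for every $k$. It clearly meets the demands.

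\begin{lemma}\label{le:uniform}
The uniform schedule uses at most $H^*+KP$ resources.
\end{lemma}
\begin{proof}
A job of type $k$ produces at most $c_k/q_k$ per unit of size. The volume of $\pi^*$ is therefore at least $\sum_k q_kd_k/c_k$, and it is at most $TH^*$. Hence every period of the uniform schedule has load
\[
\sum_k q_k\left\lceil\frac{d_k}{Tc_k}\right\rceil
\le\frac1T\sum_k\frac{q_kd_k}{c_k}+\sum_kq_k
\le H^*+KP.\qedhere
\]
\end{proof}

\section{Structure and analysis of the algorithm}\label{sec:algo}

\subsection{Presentation of the algorithm}

The jobs are chosen by the following routine, established in Section~\ref{subsec:dp}.

\begin{theorem}\label{th:dp}
Given integers $\lambda\ge1$ and $V\ge K$, one can decide in $O(PTV)$ operations whether a feasible $\lambda$-light packing of volume at most $V$ exists, and if so find one of minimum volume.
\end{theorem}

Our algorithm, called \walk, has three steps.
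\begin{itemize}
\item \textbf{Step 1.} Build the uniform schedule.
\item \textbf{Step 2.} For $\lambda=1,\dots,3P$, apply Theorem~\ref{th:dp} with $V=3KPT$. Whenever a packing is found, schedule its jobs with \lpt.
\item \textbf{Step 3.} Among the schedules built, return one that uses the fewest resources.
\end{itemize}

\subsection{Approximation analysis}

\begin{theorem}[Main theorem]\label{th:main}
On every instance of \Mbot, \walk\ returns a schedule using at most $\frac43H^*$ resources, in $O(KP^3T^2)$ operations.
\end{theorem}
\begin{proof}
If $H^*\ge3KP$, the uniform schedule is good enough by Lemma~\ref{le:uniform}.

Otherwise, consider $\lambda=\min(H^*,3P)$. A packing is $\lambda$-light if and only if it is $H^*$-light, since $\lambda$ and $H^*$ are equal or both at least $3P$. By Lemma~\ref{le:opt}, $\pi^*$ is such a packing, of volume at most $TH^*\le V$. So Step~2 finds a feasible $H^*$-light packing of volume at most $TH^*$. Lemma~\ref{le:lpt}, with parameter $H^*$, bounds the loads of its schedule by $\frac43H^*$.

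Step~1 costs $O(KPT)$. Each packing of Step~2 has at most $V$ jobs, which \lpt\ sorts by counting and places in $O(TV)$ operations. Each of the $3P$ rounds therefore costs $O(PTV)=O(KP^2T^2)$.
\end{proof}

\section{Generation of packings with small volume}\label{sec:packings}

\subsection{Packings as walks on a line}

Let $D_k=d_1+\dots+d_k$, with $D_0=0$ and $D=D_K$. A \emph{position} is an integer $z\in\{0,\dots,D\}$. It has \emph{type} $k$ if $D_{k-1}\le z<D_k$, and position $D$ has type $K$. A \emph{step of size} $p\in\{1,\dots,P\}$ leads from a position $z$ of type $k$ to
\[
f_p(z)=\min(z+c_{pk},\,D_k)\ \ge z.
\]
The map $f_p$ is nondecreasing. This is clear within one type, and if $z$ has type $k$ and $z'$ a larger type, then $f_p(z)\le D_k\le z'\le f_p(z')$. A \emph{walk} is a finite sequence of steps starting from position $0$.

\begin{lemma}\label{le:walk}
A multiset of sizes is that of a feasible packing if and only if it is that of a walk ending at $D$.
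\end{lemma}
\begin{proof}
Given a walk ending at $D$, turn each step of size $p$ from a position of type $k$ into a job $(p,k)$. No step jumps over any $D_k$, so the steps from positions of type $k$ lead from $D_{k-1}$ to $D_k$. Each advances by at most the production of its job, so demand $d_k$ is met.

Conversely, list the jobs of a feasible packing by increasing type and take steps of the corresponding sizes. Suppose inductively that the walk is at or beyond $D_{k-1}$ when the jobs of type $k$ begin. If it were still below $D_k$ when they end, each job $(p,k)$ would have advanced it by exactly $c_{pk}$. These amounts add up to at least $d_k$, a contradiction. Hence the walk ends at $D_K=D$.
\end{proof}

\subsection{Dynamic programming}\label{subsec:dp}

\begin{proof}[Proof of Theorem~\ref{th:dp}]
For integers $0\le v\le V$ and $0\le s\le2T$, let $F(v,s)$ be the furthest position reached by a walk whose step sizes are at most $\lambda$, have sum at most $v$, and have total weight at most $s$. Then
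\begin{equation}\label{eq:rec}
F(v,s)=\max_{\substack{1\le p\le\min(P,\lambda,v)\\ w_\lambda(p)\le s}}
f_p\Bigl(F\bigl(v-p,\;s-w_\lambda(p)\bigr)\Bigr),
\end{equation}
where an empty maximum is $0$. Indeed, each term on the right is reached by such a walk. Conversely, such a walk whose last step has size $p$ ends no further than the term indexed by $p$, because $f_p$ is nondecreasing.

Fill in the table by increasing $v$, storing with each entry its type and a maximizing $p$. A step raises the type by at most one, so each term costs $O(1)$ and the table costs $O(PTV)$.

Volume and lightness depend only on the sizes. By Lemma~\ref{le:walk}, a feasible $\lambda$-light packing of volume at most $v$ thus exists if and only if $F(v,2T)=D$. If some $v\le V$ has this property, take the least one, trace back a walk, and convert it into a packing as in that lemma.
\end{proof}

This completes the proof of the main theorem.

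\subsection{Consequence for the original algorithm}

This subsection is not needed for Theorem~\ref{th:main}. It recovers the statement of~\cite{bcgq} for the particular algorithm defined there.

In our terms, \orig\ takes, for each $\lambda<3P$, a feasible $\lambda$-light packing of minimum volume, if one of volume at most $\lambda T$ exists. It also takes a feasible packing $\pi_\infty$ of minimum volume. In a packing of volume $U>3PT$, it glues the copies of each job $(p,k)$ into blocks of $\lfloor U/(3pT)\rfloor$ jobs, with at most one incomplete block. It runs \lpt\ on each resulting multiset of items and keeps the best schedule.

\begin{corollary}\label{cor:orig}
\orig\ is a polynomial-time $\frac43$-approximation for \Mbot. Its packings can be computed in $O(KP^3T^2)$ operations.
\end{corollary}
\begin{proof}
If $H^*<3P$, the packing for $\lambda=H^*$ exists by Lemma~\ref{le:opt} and is not glued. If $H^*\ge3P$, then $\pi_\infty$ has volume $U\le TH^*$, and its items have size at most $\max(P,U/(3T))\le H^*/3$. In both cases Lemma~\ref{le:lpt} applies with parameter $H^*$.

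A complete block has size at least $U/(6T)$, so \lpt\ never receives more than $\max(3PT,6T+KP)$ items. The packings for $\lambda<3P$ are among those of our Step~2. For $\pi_\infty$ we use a classical knapsack exchange (compare~\cite{gg} and~\cite[Lemma~1]{bcgq}). Among any $q_k$ jobs of type $k$, some nonempty subset has total size divisible by $q_k$, since two of the $q_k+1$ prefix sums agree modulo $q_k$. Replacing this subset by jobs $(q_k,k)$ of the same total size loses no production.

We may thus assume that, for each $k$, fewer than $q_k$ jobs of type $k$ in $\pi_\infty$ have a size other than $q_k$. These produce at most $Pc_k$, so $\pi_\infty$ contains at least $\max(0,\lceil d_k/c_k\rceil-P)$ jobs $(q_k,k)$. Set that many aside. The remaining demand of type $k$ lies between $1$ and $Pc_k$, so all remaining demands can be met with volume at most $KP^2$. Theorem~\ref{th:dp}, with $\lambda=3P$ and $V=KP^2$, meets them with minimum volume.
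\end{proof}

\section{Conclusion and perspectives}

The ratio $\frac43$ for \Mbot\ follows from one rounding formula, one recurrence and Graham's rule. The term $P^7$ in the running time, which the authors of~\cite{bcgq} point out as a drawback, is not needed.

The recurrence uses nothing about the weights except that they are nonnegative integers with a polynomial budget. Any constant number of such constraints can be imposed in polynomial time, at the cost of one index each. An approximation scheme is announced in~\cite{bcgq}, with the warning that it is slow. It would be interesting to know which ratios can be reached with only two or three weight functions.

\end{document}
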